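# THE VISCOSITY APPROXIMATION METHOD WITH VANISHING RESOLVENT PARAMETERS IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu, Altwaijry, Alzughaibi and Chebbi asked whether the viscosity approximation method (VAM) has a counterpart of Reich's theorem that, in a uniformly convex and uniformly smooth space, the resolvents of an $m$-accretive operator $A$ converge as $\lambda\to0$ to the sunny nonexpansive retraction onto $\overline{D(A)}$. We prove Reich's theorem in every reflexive space with a uniformly Gâteaux differentiable norm, with no convexity assumption. In these spaces we find all parameter sequences for which the VAM always converges to the point selected by this retraction. Two examples show that neither hypothesis can be dropped. Strong convergence of the resolvents and of the VAM can fail in a uniformly convex, Fréchet differentiable renorming of $\ell^2$. Even weak convergence can fail in a strictly convex, uniformly Gâteaux differentiable renorming of $c$. We also prove that $\overline{D(A)}$ is convex in every reflexive strictly convex space, and that this is false without reflexivity.

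**Keywords.** Accretive operator; Nonexpansive retract; Renorming; Resolvent; Viscosity approximation method.

## 1. Introduction

Let $A$ be an $m$-accretive operator in a real Banach space $X$, with resolvents $J^A_\lambda=(I+\lambda A)^{-1}$, and let $f:X\to X$ be a contraction. The viscosity approximation method (VAM) of Moudafi [1] and Xu [2], applied to these resolvents, is the iteration

$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)J^A_{\lambda_n}x_n,\qquad n\ge0. \tag{1.1}$$

Throughout, $\alpha_n\in(0,1)$ and $\lambda_n>0$. The usual condition on the weights is

$(\alpha)$ $\ \alpha_n\to0$ and $\sum_n\alpha_n=\infty$.

Extending work of Aoyama and Toyoda [3], Xu, Altwaijry, Alzughaibi and Chebbi obtained the following result, stated here for $m$-accretive operators.

**Theorem 1.1.** [4, Theorem 3.1] *Let $X$ be uniformly convex with a uniformly Gâteaux differentiable norm. If $A^{-1}0\neq\emptyset$, $(\alpha)$ holds and $\inf_n\lambda_n>0$, then (1.1) converges strongly to a zero of $A$.*

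This corresponds to the behavior of $J^A_\lambda$ as $\lambda\to\infty$. For small $\lambda$ there is a different theorem, due to Reich.

**Theorem 1.2.** [5, Theorem 5] *Let $X$ be uniformly convex and uniformly smooth. Then $Qx=\lim_{\lambda\to0}J^A_\lambda x$ exists in norm for every $x\in X$, and $Q$ is the sunny nonexpansive retraction of $X$ onto $\overline{D(A)}$.*

The paper [4] ends by recalling Theorem 1.2 and asking whether the VAM works as $\lambda\to0$. The limit that corresponds to Theorem 1.2 is the fixed point of the contraction $Q\circ f$. We denote it by $Q(f)$.

The classical approach to $\overline{D(A)}$ takes a weak limit of resolvents and uses convexity of the norm to pass from weak to strong convergence. It applies when $X^*$ has a Fréchet differentiable norm, that is, when $X$ is reflexive, strictly convex and has the Kadec–Klee property; see Reich [6, 7].

Vanishing parameters in a viscosity iteration were recently studied by Sulaver [8] for equilibrium resolvents in Hilbert space. There $\alpha_n/\lambda_n^2\to0$ is shown to preserve convergence to an equilibrium, and faster decay of $\lambda_n$ is examined in linear models. We do not pursue convergence to zeros here.

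Our aim is to determine how far convergence to $Q(f)$ extends. Put

$$\Lambda_0=0,\qquad \Lambda_{n+1}=(1-\alpha_n)(\Lambda_n+\lambda_n), \tag{1.2}$$

and consider the condition

$(\Lambda)$ $\ \Lambda_n\to0$.

We prove the following.

- If $X\ne\{0\}$ is reflexive with a uniformly Gâteaux differentiable norm, then the conclusion of Theorem 1.2 holds. Moreover, (1.1) converges strongly to $Q(f)$ for all $A$, $f$ and $x_0$ if and only if $(\alpha)$ and $(\Lambda)$ hold.
- Uniform Gâteaux differentiability cannot be replaced by Fréchet differentiability together with uniform convexity. In one such renorming of $\ell^2$, each choice of parameters satisfying $(\alpha)$ and $(\Lambda)$ gives a divergent iteration for some $A$, although the sunny nonexpansive retraction exists.
- Reflexivity cannot be replaced by strict convexity. In the example, $\overline{D(A)}$ is not even convex. By contrast, it is convex in every reflexive strictly convex space.

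Section 2 collects the tools. Section 3 treats $\overline{D(A)}$ and the limit of the resolvents, and Section 4 treats the VAM. The examples are constructed in Section 5, and Section 6 records what remains open.

## 2. Preliminaries

**2.1. Smoothness and the duality map.** Let $J$ be the normalized duality map of $X$. If $X$ is smooth, then

$$\|x+y\|^2\le\|x\|^2+2\langle y,J(x+y)\rangle. \tag{2.1}$$

We abbreviate "uniformly Gâteaux differentiable" to UG. Each of the following is equivalent to the norm being UG (see [9, Chapter II]).

- $J$ is single-valued and, for each $w\in X$, the function $\langle w,J(\cdot)\rangle$ is uniformly continuous on bounded sets.
- Whenever $f_n,g_n$ are unit vectors of $X^*$ with $\|f_n+g_n\|\to2$, we have $f_n-g_n\to0$ weak\* (Šmulyan's criterion).

For $\theta>0$ put
$$N_\theta(x)=(\theta^2+\|x\|^2)^{1/2},\qquad N=N_1 .$$
The function $N_\theta$ is convex, $1$-Lipschitz and increasing in $\|x\|$. In a smooth space its Gâteaux derivative is $N_\theta'(x)=J(x/N_\theta(x))$, which has norm at most $1$. The map $x\mapsto x/N_\theta(x)$ is Lipschitz and bounded. Hence, if the norm is UG,

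$$\langle w,N_\theta'(\cdot)\rangle\ \text{ is uniformly continuous on } X \text{ for each } w\in X. \tag{2.2}$$

**2.2. Accretive operators and retractions.** An operator $A\subset X\times X$ is accretive if for all $(x,a),(y,b)\in A$ there is $j\in J(x-y)$ with $\langle a-b,j\rangle\ge0$. It is $m$-accretive if, in addition, $I+\lambda A$ is onto for all $\lambda>0$. Then $J^A_\lambda:X\to D(A)$ is nonexpansive. We always write
$$D=\overline{D(A)}.$$
If $(y,b)\in A$, then $y=J^A_\lambda(y+\lambda b)$, and so

$$\|J^A_\lambda x-y\|\le\|x-y\|+\lambda\|b\|. \tag{2.3}$$

Thus $J^A_\lambda x$ stays bounded as $\lambda\to0$, and $J^A_\lambda x\to x$ for $x\in D$.

A retraction $Q$ is sunny if $Q(Qx+t(x-Qx))=Qx$ for all $x$ and $t\ge0$. Let $X$ be smooth. For each $x\in X$ there is at most one $q\in D$ such that

$$\langle x-q,J(y-q)\rangle\le0\qquad\text{for all } y\in D. \tag{2.4}$$

A map $Q:X\to D$ is a sunny nonexpansive retraction exactly when $q=Qx$ satisfies (2.4) for every $x$ [10]. This does not require $D$ to be convex. Recall also that in a strictly convex space the fixed point set of a nonexpansive map $X\to X$ is convex.

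**2.3. Three tools.** A point $w$ of a bounded set $C$ is strongly exposed by a functional $\psi$ if $\psi(w)=\sup_C\psi$ and every sequence $w_n\in C$ with $\psi(w_n)\to\psi(w)$ converges to $w$ in norm.

**Lemma 2.1.** (Lindenstrauss [11], Troyanski [12]) *A weakly compact convex subset of a Banach space is the closed convex hull of its strongly exposed points.*

**Lemma 2.2.** (Ellis [13]) *A nonempty compact Hausdorff semigroup in which each map $S\mapsto SU$ is continuous contains an idempotent.*

**Lemma 2.3.** (cf. [14, Lemma 2.5]) *Let $\sum_n\alpha_n=\infty$. If real sequences satisfy $s_{n+1}\le(1-\alpha_n)s_n+\alpha_n\mu_n$ for large $n$, then $\limsup s_n\le\limsup\mu_n$.*

Indeed, if $\mu>\limsup\mu_n$, then eventually $s_{n+1}-\mu\le(1-\alpha_n)(s_n-\mu)$.

## 3. The Closure of the Domain and the Limit of the Resolvents

We first enclose $D$ in a nonexpansive retract whose points are weak limits of points of $D$. The main work is to show that this retract equals $D$.

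**Lemma 3.1.** *Let $X$ be reflexive and $A$ $m$-accretive. There are a nonexpansive retraction $R$ of $X$ onto a set $K\supset D$ and a net of nonexpansive maps $S_i:X\to D$ such that $S_ix\rightharpoonup Rx$ for $x\in X$, and $S_iy\to y$ in norm for $y\in D$.*

*Proof.* For a nonempty finite set $F\subset D$ and $\varepsilon>0$, let $\mathcal S(F,\varepsilon)$ consist of the nonexpansive maps $S:X\to D$ with $\|Sy-y\|\le\varepsilon$ for $y\in F$. It contains $J^A_\lambda$ for small $\lambda$. Its closure in $X^X$, for the topology of pointwise weak convergence, is compact. These closures are directed downward, so their intersection $\Sigma$ is nonempty and compact. By weak lower semicontinuity of the norm, every member of $\Sigma$ is nonexpansive and fixes each point of $D$.

If $U\in\Sigma$, the map $S\mapsto S\circ U$ is continuous and sends each $\mathcal S(F,\varepsilon)$ into itself. Hence it sends $\Sigma$ into itself. Lemma 2.2 gives $R\in\Sigma$ with $R\circ R=R$. Put $K=R(X)$. To obtain the net, choose a member of $\mathcal S(F,\varepsilon)\cap V$ for each $F$, each $\varepsilon$ and each neighborhood $V$ of $R$. □

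Given $K\subset X$, call a triple $(x,y,r)$ *admissible* if $x,y\in K$, $r>0$ and $\|y-x\|\le r$.

**Lemma 3.2.** *Let $X$ be reflexive, $K\subset X$, and let $g:K\to\mathbb R$ be Lipschitz and nonconstant. There are $v\in X$ with $\|v\|\le1$, numbers $a>0$ and $m$, and a Lipschitz function $G:K\to\mathbb R$ such that*
$$\Delta(x,y,r):=mr-G(y)+G(x)$$
*has the following properties on admissible triples.*

(i) *$\Delta\ge0$ and $\inf\Delta(x,y,r)/r=0$.*

(ii) *For each $\varepsilon>0$ there is $C_\varepsilon$ such that*
$$\|y-x-rv\|+|g(y)-g(x)-ra|\le\varepsilon r+C_\varepsilon\Delta(x,y,r).$$

*Proof.* The points $r^{-1}(y-x,\,g(y)-g(x))$, with $(x,y,r)$ admissible, form a bounded subset $W$ of the reflexive space $X\oplus_1\mathbb R$. Some point of $W$ has a positive last coordinate. By Lemma 2.1, $\overline{\operatorname{conv}}\,W$ has a strongly exposed point $(v,a)$ with $a>0$.

Let $(\varphi,b)\in X^*\times\mathbb R$ strongly expose it, and put $m=\varphi(v)+ba$ and $G=\varphi+bg$. Then (i) says that the supremum of $(\varphi,b)$ on $W$ is $m$. Given $\varepsilon$, there is $\eta>0$ such that every point of $W$ with $\Delta/r<\eta$ is within $\varepsilon$ of $(v,a)$. So (ii) holds with $C_\varepsilon=\eta^{-1}\operatorname{diam}W$. □

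The next lemma takes the place of the Kadec–Klee property.

**Lemma 3.3.** *Let $X$ be reflexive and let $R$ be a nonexpansive retraction of $X$ onto $K$. Let $S_i:K\to K$ be a net of nonexpansive maps such that, for every $x\in K$, we have $S_ix\rightharpoonup x$ and the finite limit*
$$g(x)=\lim_iN(S_ix-x)$$
*exists. If $K$ is convex, or if the norm is UG, then $g$ is constant.*

*Proof.* The function $g$ is $2$-Lipschitz. Suppose that it is not constant, and apply Lemma 3.2. Choose admissible triples with $\Delta(x_n,y_n,r_n)/r_n\to0$.

We may assume that $r_n\to0$. Indeed, the points $R(x+\frac kL(y-x))$, $0\le k\le L$, split an admissible triple $(x,y,r)$ into $L$ admissible triples with last entry $r/L$. Their values of $\Delta$ add up to $\Delta(x,y,r)$, so for one of them the ratio is no larger.

We now write $x,y,r$ for $x_n,y_n,r_n$. All objects chosen below depend on $n$, whereas $v,a,m,G$ do not. The symbol $o(r)$ refers to $n\to\infty$ and is uniform in all other indices. By Lemma 3.2(ii),

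$$y-x=rv+o(r),\qquad g(y)-g(x)=ar+o(r). \tag{3.1}$$

*Step 1. Chains from $x$ to $y$ are almost straight.* Suppose that $p_0,\dots,p_\ell\in K$ and $s_1,\dots,s_\ell>0$ satisfy
$$\sum_ks_k=1,\qquad\|p_k-p_{k-1}\|\le s_kr,\qquad\|p_0-x\|+\|p_\ell-y\|=o(r).$$
Since $G$ is Lipschitz,
$$\sum_k\Delta(p_{k-1},p_k,s_kr)=mr-G(p_\ell)+G(p_0)=o(r).$$
Summing Lemma 3.2(ii) along the chain, with $\varepsilon$ arbitrary, gives

$$\sum_k\|p_k-p_{k-1}-s_krv\|=o(r). \tag{3.2}$$

We shall construct a chain that violates (3.2).

*Step 2. Choice of directions.* Apply Mazur's theorem in $X\times X$ to a tail of the net $(S_ix,S_iy)$. We obtain members $T_1,\dots,T_M$ of the net and weights $c_j>0$ with sum $1$ such that
$$\Big\|\sum_jc_jT_jx-x\Big\|+\Big\|\sum_jc_jT_jy-y\Big\|\le r^2$$
and $|N(T_jx-x)-g(x)|+|N(T_jy-y)-g(y)|\le r^2$ for all $j$. Put $d_j=T_jy-T_jx$ and $d=\sum_jc_jd_j$. By (3.1),

$$\|d_j\|\le r,\qquad d=rv+o(r),\qquad N(T_jy-y)-N(T_jx-x)=ar+o(r). \tag{3.3}$$

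If $K$ is convex, apply Step 1 to
$$p_k=\sum_{j\le k}c_jT_jy+\sum_{j>k}c_jT_jx,\qquad s_k=c_k.$$
This gives $\sum_jc_j\|d_j-rv\|=o(r)$. But $N$ is $1$-Lipschitz, so (3.3) and (3.1) give
$$ar+o(r)\le\|d_j-(y-x)\|=\|d_j-rv\|+o(r)$$
for every $j$. This is a contradiction. From now on, assume that the norm is UG.

*Step 3. A chain in $K$ driven by the $d_j$.* Let $\theta=r^2$. By (2.2), there is an integer $L\ge1/r$ such that

$$|\langle d_j-d,N_\theta'(e)-N_\theta'(e')\rangle|\le r^2\quad\text{whenever }\|e-e'\|\le2r/L,\ 1\le j\le M. \tag{3.4}$$

For $1\le k\le\ell:=LM$, let $j(k)\in\{1,\dots,M\}$ be congruent to $k$ modulo $M$. Put $s_k=c_{j(k)}/L$, $t_0=0$ and $t_k=s_1+\dots+s_k$. Define
$$\sigma_k=R(x+t_k(y-x)),\qquad p_0=x,\qquad p_k=R(p_{k-1}+s_kd_{j(k)}).$$
Both chains lie in $K$, and their $k$th steps have length at most $s_kr$. Since $\sigma_0=x$ and $\sigma_\ell=y$, Step 1 and (3.3) show that the numbers $\eta_k=\|\sigma_k-\sigma_{k-1}-s_kd\|$ have sum $o(r)$.

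Put $e_k=p_k-\sigma_k$ and $e_k'=e_{k-1}+s_k(d_{j(k)}-d)$. As $R\sigma_k=\sigma_k$,
$$\|e_k\|\le\|p_{k-1}+s_kd_{j(k)}-\sigma_k\|\le\|e_k'\|+\eta_k.$$
Convexity of $N_\theta$ therefore gives

$$N_\theta(e_k)\le N_\theta(e_{k-1})+s_k\langle d_{j(k)}-d,N_\theta'(e_k')\rangle+\eta_k. \tag{3.5}$$

In a block $hM<k\le(h+1)M$, the points $e_k'$ are within $2r/L$ of $e_{hM}$. Since $\sum_jc_j(d_j-d)=0$, (3.4) shows that the middle terms of (3.5) add up to at most $r^2/L$ over this block. Summing over the $L$ blocks, we get
$$\|p_\ell-y\|\le N_\theta(e_\ell)\le2r^2+\sum_k\eta_k=o(r).$$
Thus (3.2) holds for $(p_k)$. In particular,

$$p_k=x+t_krv+o(r). \tag{3.6}$$

*Step 4. This chain is not almost straight.* Fix $k$, and write $j=j(k)$, $t=t_{k-1}$ and $u=T_jy-p_{k-1}$. Since $R$ fixes $T_jy$, we have $\|T_jy-p_k\|\le\|u-s_kd_j\|$. Using convexity of $N$ twice,
$$N(u)-\langle p_k-p_{k-1},N'(u)\rangle\le N(T_jy-p_k)\le(1-s_k)N(u)+s_kN(u-d_j).$$
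Hence

$$s_k\big(N(u)-N(u-d_j)\big)\le\langle p_k-p_{k-1},N'(u)\rangle. \tag{3.7}$$

By (3.1) and (3.6),
$$T_jy-y=u-(1-t)rv+o(r),\qquad T_jx-x=u-d_j+trv+o(r).$$
The vector $v$ is fixed and $r\to0$. By (2.2), the oscillation of $\langle v,N'(\cdot)\rangle$ on balls of radius $2r$ tends to zero, uniformly in the center. The mean value theorem in the direction $v$ now gives
$$\begin{aligned}N(T_jy-y)&=N(u)-(1-t)r\langle v,N'(u)\rangle+o(r),\\ N(T_jx-x)&=N(u-d_j)+tr\langle v,N'(u)\rangle+o(r).\end{aligned}$$
Subtracting and using (3.3), we obtain
$$N(u)-N(u-d_j)=ar+r\langle v,N'(u)\rangle+o(r).$$
Since $\|N'(u)\|\le1$, (3.7) yields
$$s_k(ar+o(r))\le\|p_k-p_{k-1}-s_krv\|.$$
Summing over $k$ contradicts (3.2), because $a>0$. □

**Theorem 3.1.** *Let $A$ be $m$-accretive in a reflexive Banach space $X$ whose norm is strictly convex or UG. Then $\overline{D(A)}$ is a nonexpansive retract of $X$. In the strictly convex case it is convex.*

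*Proof.* Take $R$, $K$ and $(S_i)$ from Lemma 3.1. For each $x$, the net $(S_ix)$ is eventually bounded. Passing to a universal subnet, we may assume that $g(x)=\lim_iN(S_ix-x)$ exists for all $x\in K$.

If $X$ is strictly convex, then $K=Fix(R)$ is convex. So Lemma 3.3 applies in both cases. Since $g=1$ on $D$, we have $g=1$ on $K$. This means that $S_ix\to x$ in norm for every $x\in K$. As $D$ is closed, $K=D$. □

The following estimate will be used for both the resolvents and the VAM.

**Lemma 3.4.** *Let the norm of $X$ be UG, and let $x\in X$ and $q\in D$ satisfy (2.4). Given a bounded set $B$ and $\varepsilon>0$, there are $y\in D(A)$ and $\delta>0$ such that $\|y-q\|\le\varepsilon$ and*
$$\langle x-y,J(z-y)\rangle\le\varepsilon\qquad\text{for all } z\in B \text{ with } \operatorname{dist}(z,D)<\delta.$$

*Proof.* Let $0<\delta\le\varepsilon$ and choose $y\in D(A)$ with $\|y-q\|<\delta$. If $z'\in D$ and $\|z-z'\|<\delta$, then (2.4) gives
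$$\langle x-y,J(z-y)\rangle\le\delta\|z-y\|+\langle x-q,J(z-y)-J(z'-q)\rangle.$$
Both terms tend to zero with $\delta$, uniformly for $z\in B$. □

**Theorem 3.2.** *Let $A$ be $m$-accretive in a reflexive Banach space $X$ with a UG norm. Then $Qx=\lim_{\lambda\to0}J^A_\lambda x$ exists in norm for every $x\in X$, and $Q$ is the unique sunny nonexpansive retraction of $X$ onto $\overline{D(A)}$.*

*Proof.* Theorem 3.1 gives a nonexpansive retraction $R$ onto $D$. Fix $x\in X$. We first find $q$ satisfying (2.4), by the argument of Reich [5] and Takahashi and Ueda [15].

For $n\ge2$, let $z_n$ solve $z_n=\frac1nx+(1-\frac1n)Rz_n$. The sequence $(z_n)$ is bounded, and $z_n-Rz_n\to0$. Since $z_n-x=(n-1)(Rz_n-z_n)$,

$$\langle z_n-x,J(z_n-y)\rangle\le0,\qquad y\in D. \tag{3.8}$$

Let $\mathcal U$ be a free ultrafilter and put $\rho(z)=\lim_{\mathcal U}\|z_n-z\|^2$. This function is continuous, convex and coercive, and $\rho(Rz)\le\rho(z)$. So it attains its minimum over $X$ at some $q\in D$.

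For $s>0$, (2.1) and $\rho(q+s(x-q))\ge\rho(q)$ give
$$\lim_{\mathcal U}\langle x-q,J(z_n-q-s(x-q))\rangle\le0.$$
Because the norm is UG, we may let $s\to0$. By (3.8), $\|z_n-q\|^2\le\langle x-q,J(z_n-q)\rangle$, and hence $z_n\to q$ along $\mathcal U$. Passing to the limit in (3.8) proves (2.4).

Now put $y_\lambda=J^A_\lambda x$. Take $y$ from Lemma 3.4 with $B=\{y_\lambda:0<\lambda\le1\}$, and let $b\in Ay$. Accretivity gives $\langle x-y_\lambda-\lambda b,J(y_\lambda-y)\rangle\ge0$. Thus, for $\lambda\le1$,
$$\|y_\lambda-y\|^2\le\varepsilon+\lambda\|b\|\,\|y_\lambda-y\|.$$
Hence $\limsup_{\lambda\to0}\|y_\lambda-q\|\le\varepsilon+\sqrt\varepsilon$ for every $\varepsilon>0$. So $Qx=q$, and the remaining assertions follow from Section 2.2. □

**Remark 3.1.** In Theorem 3.2 the set $D$ need not be convex, even if $X$ is uniformly smooth. Take a smooth norm on $\mathbb R^2$ that equals $|x_1|$ whenever $|x_2|\le|x_1|/2$, and let $Ax=\{0\}\times\mathbb R$ on the graph of $t\mapsto|t|/2$. This operator is $m$-accretive. So uniform convexity cannot be removed from Theorem 1.2 by first proving that $D$ is convex.

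**Remark 3.2.** Compact semigroups of nonexpansive maps go back to Bruck [16]. An Ellis idempotent is also used in the recent preprint [17] on the fixed point property of reflexive spaces. There, as in the convex case of Step 2, the terms of a convex combination are switched one at a time. No result of [17] is used here.

## 4. Viscosity Approximation Method with Vanishing Parameters

**Theorem 4.1.** *Let $X\neq\{0\}$ be a reflexive Banach space with a UG norm, and let $\alpha_n\in(0,1)$ and $\lambda_n>0$. The following are equivalent.*

(a) *For every $m$-accretive $A$, every contraction $f:X\to X$ and every $x_0\in X$, the sequence (1.1) converges strongly to $Q(f)$.*

(b) *Conditions $(\alpha)$ and $(\Lambda)$ hold.*

*Moreover, (b) already follows if (a) holds for constant $f$ and for operators that have a zero.*

*Proof.* Assume (b), and let $\kappa<1$ be the Lipschitz constant of $f$. By (1.2), $\lambda_n\to0$.

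We first show that $(x_n)$ is bounded. Fix $(y,b)\in A$ and put $s_n=\|x_n-y\|-\|b\|\Lambda_n$. By (2.3) and (1.2),
$$s_{n+1}\le(1-(1-\kappa)\alpha_n)s_n+\alpha_n\big(\kappa\|b\|\Lambda_n+\|f(y)-y\|\big).$$
By induction $(s_n)$ is bounded above. Hence $(x_n)$, $(f(x_n))$ and $(J^A_{\lambda_n}x_n)$ are bounded, and
$$\operatorname{dist}(x_{n+1},D)\le\alpha_n\|f(x_n)-J^A_{\lambda_n}x_n\|\to0.$$

Let $q=Q(f)$ and $u=f(q)$, so that $q=Qu$. Put $\rho=\limsup\|x_n-q\|$. Given $\varepsilon>0$, choose a new point $y\in D(A)$ by Lemma 3.4, applied to $u$, $q$ and $B=\{x_n:n\ge0\}$. By (2.3), there is a constant $C$ with
$$\|J^A_{\lambda_n}x_n-y\|^2\le\|x_n-y\|^2+C\lambda_n.$$
For large $n$, (2.1) and convexity of $\|\cdot\|^2$ give
$$\begin{aligned}\|x_{n+1}-y\|^2&\le\|\alpha_n(f(x_n)-u)+(1-\alpha_n)(J^A_{\lambda_n}x_n-y)\|^2+2\alpha_n\langle u-y,J(x_{n+1}-y)\rangle\\&\le(1-\alpha_n)\big(\|x_n-y\|^2+C\lambda_n\big)+\alpha_n\big(\kappa^2\|x_n-q\|^2+2\varepsilon\big).\end{aligned}$$
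Apply Lemma 2.3 to $\|x_n-y\|^2-C\Lambda_n$. Since $\Lambda_n\to0$, we get $\rho\le\varepsilon+(\kappa^2\rho^2+2\varepsilon)^{1/2}$. Letting $\varepsilon\to0$ gives $\rho=0$.

Conversely, let $f\equiv u\ne0$. We test (a) on three operators, each of which has a zero.

For $A=\{0\}\times X$, we have $Q(f)=0$ and $x_{n+1}=\alpha_nu$. Hence $\alpha_n\to0$.

For $A=0$ and $x_0=0$, we have $Q(f)=u$ and $u-x_n=\prod_{i<n}(1-\alpha_i)\,u$. Hence $\sum_n\alpha_n=\infty$.

For $A=I$ and $x_0=u$, we have $Q(f)=u$ and $x_n=(1-\delta_n)u$, where $\delta_0=0$ and
$$\delta_{n+1}=(1-\alpha_n)\Big(\delta_n+\frac{\lambda_n(1-\delta_n)}{1+\lambda_n}\Big).$$
From $\delta_n\to0$ we get $\lambda_n\to0$. Therefore $\delta_{n+1}\ge(1-\alpha_n)(\delta_n+\lambda_n/2)$ for large $n$, and so
$$\Lambda_{n+1}-2\delta_{n+1}\le(1-\alpha_n)(\Lambda_n-2\delta_n).$$
Lemma 2.3 gives $\Lambda_n\to0$. □

**Remark 4.1.** Under $(\alpha)$, condition $(\Lambda)$ holds if $\lambda_n=o(\alpha_n)$ or if $\sum_n\lambda_n<\infty$. For $\alpha_n=(n+2)^{-s}$ with $0<s\le1$ and $\lambda_n=(n+2)^{-t}$, it holds exactly when $t>s$. Unlike Theorem 1.1, Theorem 4.1 needs neither uniform convexity nor a zero of $A$. By (2.4), the limit solves the variational inequality
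$$\langle(I-f)Q(f),J(Q(f)-y)\rangle\le0,\qquad y\in\overline{D(A)}.$$

## 5. Counterexamples

In this section $f\equiv u$ is constant and the parameters satisfy $(\alpha)$ and $(\Lambda)$. Other parameters are already excluded by the three test operators above, which exist in every nonzero Banach space.

The distance between two sequences (1.1) with different starting points tends to zero. So we may take $x_0=u$. Suppose that $A$ is single-valued with $A0=0$, and put $y_n=J^A_{\lambda_n}x_n$. Then $\|y_n\|\le\|x_n\|\le\|u\|$ and
$$x_{n+1}-u=(1-\alpha_n)(x_n-u-\lambda_nAy_n).$$
Consequently,

$$x_n=u-\sum_{i<n}\omega_{n,i}Ay_i,\qquad\omega_{n,i}=\lambda_i\prod_{l=i}^{n-1}(1-\alpha_l),\qquad\sum_{i<n}\omega_{n,i}=\Lambda_n. \tag{5.1}$$

**5.1. Failure without uniform Gâteaux differentiability.** The first example comes from a linear obstruction: projections onto a fixed hyperplane whose norms tend to $1$ but which do not converge.

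**Lemma 5.1.** *Let $X$ be a Banach space, $\varphi\in X^*$, and let $z_k\in X$ satisfy $\varphi(z_k)=1$. Suppose that the projections $P_kx=x-\varphi(x)z_k$ satisfy $\|P_k\|\to1$, and that $(z_k)$ does not converge in norm. Given parameters satisfying $(\alpha)$ and $(\Lambda)$, there is a single-valued $m$-accretive operator $A$ with $D(A)=\{\varphi<1\}$ and $A^{-1}0=\{0\}$ such that:*

(a) *for every $x\notin\overline{D(A)}$, $J^A_\lambda x$ has no strong limit as $\lambda\to0$;*

(b) *for every $u$ with $\varphi(u)=2$ and every $x_0$, the sequence (1.1) with $f\equiv u$ has no strong limit.*

*Proof.* Since $\|I-P_k\|=\|\varphi\|\,\|z_k\|$, the number $Z=\sup_k\|z_k\|$ is finite. Since $(z_k)$ is not Cauchy, there is $\delta>0$ such that every $z\in X$ satisfies $\|z_k-z\|\ge\delta$ for infinitely many $k$.

Let $\tau_0=0$, and let $\tau_k\ge k(1+\tau_{k-1})$, $k\ge1$, be numbers to be specified in the proof of (b). Choose a subsequence $w_k=z_{m_k}$ with
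$$\|w_{k+1}-w_k\|\ge\delta,\qquad\|P_{m_k}\|\le1+(1+\tau_k)^{-2}.$$
Put $w(s)=w_k$ on $[\tau_{k-1},\tau_k)$ and $B(s)=\int_0^sw(\sigma)\,d\sigma$. Then $\varphi(B(s))=s$ and

$$\|B(s)-sw_k\|\le2Z\tau_{k-1}\qquad(0\le s\le\tau_k). \tag{5.2}$$

For $t<1$ let $\beta(t)=\max\{t,0\}/(1-t)$ and $b(t)=B(\beta(t))$. Define
$$Ax=x+b(\varphi(x)),\qquad\varphi(x)<1.$$

*Accretivity.* For $h\in X$ and $j\in Jh$,
$$\varphi(h)\langle w_k,j\rangle=\|h\|^2-\langle P_{m_k}h,j\rangle\ge-(1+\tau_k)^{-2}\|h\|^2.$$
The function $b$ is continuous and piecewise $C^1$ on compact subintervals of $(-\infty,1)$. Away from its break points, $b'(t)=0$ for $t<0$, and $b'(t)=(1+\beta(t))^2w(\beta(t))$ for $t>0$. Hence $\varphi(h)\langle b'(t),j\rangle\ge-\|h\|^2$.

Let $x,y\in D(A)$ and $h=x-y$. If $\varphi(h)\ne0$, then
$$\langle Ax-Ay,j\rangle=\|h\|^2+\int_0^1\varphi(h)\langle b'(\varphi(y+sh)),j\rangle\,ds\ge0.$$
If $\varphi(h)=0$, the left side equals $\|h\|^2$.

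*Surjectivity and zeros.* The map $t\mapsto(1+\lambda)t+\lambda\beta(t)$ is a bijection of $(-\infty,1)$ onto $\mathbb R$. So $I+\lambda A$ is onto, with

$$J^A_\lambda x=\frac{x-\lambda b(t)}{1+\lambda},\qquad\text{where }(1+\lambda)t+\lambda\beta(t)=\varphi(x). \tag{5.3}$$

Here $t=\varphi(J^A_\lambda x)$. Clearly $A0=0$. If $Ax=0$, applying $\varphi$ gives $\varphi(x)=0$, and then $x=0$.

*Proof of (a).* Let $\varphi(x)>1$. Put $t_k=\tau_k/(1+\tau_k)$ and $\mu_k=(\varphi(x)-t_k)/(t_k+\tau_k)$. Then $\beta(t_k)=\tau_k$, $\mu_k\to0$ and $\mu_k\tau_k\to\varphi(x)-1$. By (5.2) and (5.3),
$$J^A_{\mu_k}x=\frac{x-\mu_kB(\tau_k)}{1+\mu_k}=x-(\varphi(x)-1)w_k+o(1).$$
This sequence is not Cauchy.

*Proof of (b).* Take $x_0=u$ with $\varphi(u)=2$. By (5.3), the numbers $\varphi(x_n)$, $\varphi(y_n)$ and $s_n:=\beta(\varphi(y_n))$ are determined by $(\alpha_n)$ and $(\lambda_n)$ alone. They do not depend on $u$, $(\tau_k)$ or $(w_k)$, so we may use them to specify $(\tau_k)$.

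Start with $n_0=0$. Given $\tau_{k-1}$, choose $n_k>n_{k-1}$ with $\tau_{k-1}\Lambda_{n_k}\le1/k$. Then choose $\tau_k\ge k(1+\tau_{k-1})$ with $\tau_k\ge\max_{i<n_k}s_i$. By (5.1) and (5.2),
$$x_{n_k}=u-\gamma_kw_k+o(1),\qquad\gamma_k=\sum_{i<n_k}\omega_{n_k,i}\,s_i.$$
Suppose that $x_n\to z$. Since $\varphi(x_{n+1})\le1+\alpha_n$, we have $\varphi(z)\le1$. Applying $\varphi$ shows that $\gamma_k\to2-\varphi(z)\ge1$. Then $(w_k)$ converges, a contradiction. □

**Theorem 5.1.** *Let $0<\eta\le1/4$, and let $|\cdot|$ be the Hilbert norm of $X=\mathbb R\oplus\ell^2$. There is a uniformly convex, Fréchet differentiable norm on $X$ with $|x|\le\|x\|\le(1+\eta)|x|$ and the following property. For all parameters satisfying $(\alpha)$ and $(\Lambda)$, there is an $m$-accretive $A$ with a unique zero such that:*

(i) *$\overline{D(A)}$ is a half-space and a sunny nonexpansive retract of $X$;*

(ii) *$J^A_\lambda x$ has no strong limit as $\lambda\to0$ for any $x\notin\overline{D(A)}$;*

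(iii) *the sequence (1.1) with $f\equiv(2,0)$ has no strong limit for any $x_0$.*

*Proof.* Write $p\cdot y$ for the inner product. For $p\in\ell^2$ with $|p|\le\eta$, put $E(p)=\sum_{k\ge1}2^{-k}p_k^2$. For $x=(t,y)$ define
$$F_p(x)=(1-|p|^2)t^2-2t\,p\cdot y+(1-E(p))|y|^2,\qquad\|x\|^2=\sup_{|p|\le\eta}F_p(x).$$
We have $F_0(x)=|x|^2$ and $|F_p(x)-|x|^2|\le2\eta|x|^2$. Thus each $F_p$ is a quadratic form with $F_p(x)\ge|x|^2/2$, and $\|\cdot\|$ is a norm with the stated bounds. The parallelogram law for each $F_p$ gives
$$\Big\|\frac{x+x'}2\Big\|^2+\frac18|x-x'|^2\le\frac{\|x\|^2+\|x'\|^2}2.$$
So the norm is uniformly convex.

To prove Fréchet differentiability, fix $x=(t,y)\ne0$. The gradient of $F_p$ at $x$ is
$$\nabla F_p(x)=2\big((1-|p|^2)t-p\cdot y,\ (1-E(p))y-tp\big).$$
We claim that $p\mapsto F_p(x)$ has a maximizer $\bar p$ such that $\nabla F_{p^{(n)}}(x)\to\nabla F_{\bar p}(x)$ in norm for every maximizing sequence $(p^{(n)})$.

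- If $t\ne0$, this function of $p$ is continuous and strongly concave on a closed ball. So every maximizing sequence converges in norm to its maximizer.
- If $t=0$, take $\bar p=0$. A maximizing sequence satisfies $E(p^{(n)})\to0$, and hence $p^{(n)}\rightharpoonup0$. The gradients then tend to $(0,2y)$ in norm.

Now let $0\ne h_n\to0$, and choose $p^{(n)}$ with $F_{p^{(n)}}(x+h_n)\ge\|x+h_n\|^2-|h_n|^2$. This is a maximizing sequence at $x$, and
$$\nabla F_{\bar p}(x)\cdot h_n\le\|x+h_n\|^2-\|x\|^2\le\nabla F_{p^{(n)}}(x)\cdot h_n+3|h_n|^2.$$
By the claim, the norm is Fréchet differentiable at $x$.

Let $\varphi(t,y)=t$ and $z_k=(1,\eta e_k)$, where $(e_k)$ is the unit vector basis of $\ell^2$. Note that $\|(0,y)\|=|y|$. With $p=\eta e_k$ we get
$$\|P_kx\|^2=|y-tp|^2\le F_p(x)+E(p)|y|^2\le(1+2^{-k})\|x\|^2.$$
So Lemma 5.1 applies and gives (ii) and (iii).

Finally, replacing $p$ by $-p$ shows that $\|(t,y)\|$ is even in $t$. By convexity it is nondecreasing in $|t|$. Hence the sunny retraction $(t,y)\mapsto(\min\{t,1\},y)$ is nonexpansive, which proves (i). □

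**Corollary 5.1.** *In a two-dimensional normed space, $\lim_{\lambda\to0}J^A_\lambda x$ exists for all $m$-accretive $A$ and all $x$ if and only if the space is smooth.*

*Proof.* A smooth plane is uniformly smooth, so Theorem 3.2 applies. Otherwise some unit vector $y$ has two distinct norming functionals $\psi_1,\psi_2$. The maps $x\mapsto\psi_i(x)y$ are distinct projections of norm one onto the hyperplane $\mathbb Ry$. Alternate them in Lemma 5.1. □

**5.2. Failure without reflexivity.** Let $c$ be the space of convergent sequences $x=(x(k))_{k\ge0}$, and write $x(\infty)=\lim_kx(k)$. Its dual is $\ell^1(\{0,1,\dots,\infty\})$.

**Theorem 5.2.** *There are an equivalent strictly convex UG norm on $c$ and an operator $A$, $m$-accretive in this norm and with a unique zero, such that:*

(i) *$\overline{D(A)}$ is not convex, and hence is not a nonexpansive retract;*

(ii) *for every $u\notin\overline{D(A)}$, $J^A_\lambda u$ has no weak cluster point as $\lambda\to0$;*

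(iii) *for every such $u$, every $x_0$ and all parameters satisfying $(\alpha)$ and $(\Lambda)$, the sequence (1.1) with $f\equiv u$ has no weak cluster point.*

*Proof.* We use a standard renorming. Choose a linear map $T:\ell^2\to(c,\|\cdot\|_\infty)$ with dense range and $\|T\|\le1/2$. Put
$$\nu(x)^2=\min_{a\in\ell^2}\big(\|x-Ta\|_\infty^2+|a|^2\big),\qquad\|x\|^2=\nu(x)^2+\sum_{k\ge0}2^{-k}x(k)^2.$$
Then $\nu$ is an equivalent norm whose dual norm satisfies $\nu^*(\psi)^2=\|\psi\|_1^2+|T^*\psi|^2$.

If $\nu^*(\psi_n)=\nu^*(\chi_n)=1$ and $\nu^*(\psi_n+\chi_n)\to2$, the parallelogram law gives $T^*(\psi_n-\chi_n)\to0$. Since $T$ has dense range, $\psi_n-\chi_n\to0$ weak\*. So $\nu$ is UG. The norm $\|\cdot\|$ is strictly convex. Its duality map is given by
$$\langle z,Jh\rangle=\langle z,J_\nu h\rangle+\sum_{k\ge0}2^{-k}z(k)h(k),$$
where $J_\nu$ is the duality map of $\nu$. Hence it is also UG.

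Fix $h\in c$, let $h=y+Ta$ be a minimizing decomposition, and put $\psi=J_\nu h$. Then
$$\nu(h)^2=\langle y,\psi\rangle+a\cdot T^*\psi\le\tfrac12\big(\nu(h)^2+\nu^*(\psi)^2\big)=\nu(h)^2.$$
Equality forces $\|y\|_\infty=\|\psi\|_1=:\rho$, $\langle y,\psi\rangle=\rho^2$ and $a=T^*\psi$. So $\|Ta\|_\infty\le\rho/4$, and $y(k)=\rho\operatorname{sgn}\psi(k)$ on the support of $\psi$. As $|h(0)|\le5\rho/4$, we obtain

$$h(k)\operatorname{sgn}\psi(k)\ge\tfrac34\rho>\tfrac12|h(0)|\qquad\text{whenever }\psi(k)\neq0,\ 0\le k\le\infty. \tag{5.4}$$

Define
$$(Ax)(0)=x(0),\qquad(Ax)(k)=k\big(x(k)-\tfrac12|x(0)|\big)\quad(k\ge1),$$
on $D(A)=\{x\in c:Ax\in c\}$. The only zero of $A$ is $0$. Every $x\in D(A)$ satisfies $x(\infty)=|x(0)|/2$, and every eventually constant sequence with this property lies in $D(A)$. Therefore
$$D=\{x\in c:x(\infty)=\tfrac12|x(0)|\}.$$
This set is weakly closed. It contains $(\pm2,1,1,\dots)$ but not their midpoint, which proves (i).

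Let $x,x'\in D(A)$. Put $h=x-x'$, $\psi=J_\nu h$ and $\gamma=(|x(0)|-|x'(0)|)/2$. Then $h(\infty)=\gamma$ and $|\gamma|\le|h(0)|/2$. By (5.4), we have $\psi(\infty)=0$, $\psi(0)h(0)\ge0$, and $\psi(k)(h(k)-\gamma)\ge0$ for $k\ge1$. Thus $\langle Ax-Ax',\psi\rangle\ge0$, and
$$\langle Ax-Ax',Jh\rangle\ge h(0)^2+\sum_{k\ge1}k2^{-k}(h(k)-\gamma)h(k)\ge h(0)^2-\frac{\gamma^2}2\ge0.$$
So $A$ is accretive. It is $m$-accretive, because for $u\in c$ the equation $y+\lambda Ay=u$ has the following solution in $D(A)$:
$$y(0)=\frac{u(0)}{1+\lambda},\qquad y(k)=\frac{|y(0)|}2+\frac{u(k)-|y(0)|/2}{1+\lambda k}\quad(k\ge1).$$

This formula shows that $(J^A_\lambda u)(k)\to u(k)$ for each finite $k$ as $\lambda\to0$. Each finite coordinate of $A$ is bounded on bounded subsets of $D(A)$, so (5.1) also gives $x_n(k)\to u(k)$. In both cases the only possible weak cluster point is $u$. On the other hand, $J^A_\lambda u\in D$ and $\operatorname{dist}(x_n,D)\to0$, so every weak cluster point lies in the weakly closed set $D$. This proves (ii) and (iii). □

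## 6. Conclusion

For convergence to the point selected by the retraction onto $\overline{D(A)}$, the question raised in [4] has a positive answer in every reflexive space with a UG norm. The parameters that work for all operators and contractions are exactly those satisfying $(\alpha)$ and $(\Lambda)$. Uniform convexity is not needed, and it does not suffice even when the norm is Fréchet differentiable. Reflexivity cannot be dropped from Theorems 3.1, 3.2 or 4.1.

Two questions are not settled here. We do not know whether $\overline{D(A)}$ is a nonexpansive retract in every reflexive space, since for nonconvex $K$ the proof of Lemma 3.3 uses the UG property. Also, Theorem 5.1 rules out only strong convergence. We do not know whether $J^A_\lambda x$ must converge weakly as $\lambda\to0$ in every smooth uniformly convex space.
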